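# Estimating the Volume of Convex Bodies with Concentric Balls and Short Linked Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Multiphase Monte-Carlo method estimates the volume of a convex body in $\mathbb R^n$ by cutting it with concentric balls and counting random points. Implementations take only about $n$ hit-and-run steps between two counted points. This is far below the mixing time, and the choice has rested on experiments. In this paper, we ask how short the walk can be. We answer the question for a linked version of the method, in which each phase hands one of its points to the next. If $B(0,1)\subseteq K\subseteq B(0,R)$, then $O(n^2R^2\log n/\epsilon^2)$ steps in total give the volume within a factor $1+\epsilon$ with probability $3/4$, even when every visited point is counted. This holds for hypersphere directions, and for coordinate directions after one random rotation. For fixed axes our bound is $n$ times larger. For the first two walks and $100\le R\le n^2$, the linked method needs $\Omega(n^2R^2/\log^3 n)$ steps in the worst case. The main tool is a new geometric inequality. It shows that the uniform distributions on $K\cap B(0,r)$, $0<r\le R$, form a curve of Wasserstein length $O(R\sqrt{\log n})$. This order is best possible over convex bodies containing the origin.

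*Keywords:* Volume, Convex Polytope, Hit-and-run, Walk Length, Optimal Transport

## 1. Introduction

Estimating the volume of a convex polytope is the basic subroutine for measuring the solution space of a formula over linear real arithmetic. Ge, Ma, Zhang and Zhang [9] built their tool `PolyVest` for this purpose on the Multiphase Monte-Carlo method [6]. The polytope is first rounded so that it lies between $B(0,1)$ and $B(0,R)$, with $R=2n$. It is then cut by $l=\lceil n\log_2R\rceil$ concentric balls. The ratio of two consecutive volumes is estimated by walking in the larger body and counting the points that fall in the smaller one.

The number $w$ of steps between two counted points is called the *walk length*. The error analysis in [9] assumes independent uniform points. To approach that assumption one would take $w$ as large as the mixing time, which is of order $n^2R^2$, that is $n^4$, in the worst case [18]. Yet `PolyVest` uses $w=n$. In Table 4 of [9], even $w=1$ raises the standard deviation by a factor of only about three, or less. Is this a feature of the benchmarks, or do such short walks suffice on every convex body?

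We show that they suffice on every convex body, provided that the phases are *linked* in the sense of Neal [23]. The linked method keeps the balls and the counting estimator. It runs from the inside out, and each phase grows its trajectory from a random point of the previous phase. We consider hit-and-run with hypersphere directions, and with coordinate directions after one random rotation. For these two walks we prove the following.

- With $w=1$, a total of $O(n^2R^2\ln n/\epsilon^2)$ steps gives the volume within a factor $1+\epsilon$ with probability $3/4$ (Corollary 1). For fixed $\epsilon$, all phases together cost $O(\ln n)$ worst-case mixing times.
- With the parameters of `PolyVest`, namely $R=2n$, $w=n$ and about $l^2/\epsilon^2$ points per phase, the failure probability is $O(1/\ln n)$. For $R=2\sqrt n$ the same is true with $w=1$ (Corollary 2).
- For large $n$ and $100\le R\le n^2$, there is a polytope on which the linked method fails unless it takes $\Omega(n^2R^2/\ln^3n)$ steps (Theorem 5). So the empirical choice $w=n$ for $R=2n$ is right up to logarithmic factors.

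For coordinate directions in fixed axes, our bound on the number of steps is $n$ times larger. The results concern the linked method. They do not cover `PolyVest` as implemented, which runs from the outside in and reutilizes many points.

Short walks work because a phase only has to move probability mass from one body to the next, and the total distance to be covered is small. We prove that the uniform distributions on $K\cap B(0,r)$, $0<r\le R$, form a curve of Wasserstein length $O(R\sqrt{\ln n})$ for every convex body containing the origin (Theorem 1). This order is attained (Theorem 6). No isoperimetric inequality is used.

Section 2 fixes the notation and Section 3 discusses earlier work. Section 4 describes and analyzes the linked method. Section 5 contains the lower bounds. Section 6 applies the results to polytopes and SMT formulas, and Section 7 closes the paper.

## 2. Preliminaries

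Throughout, $n\ge2$, and $C,c$ denote positive absolute constants that may change from line to line. A convex body is a compact convex set with nonempty interior. We write $\pi(g)=\int g\,d\pi$.

### 2.1. Subdivision

**Definition 1.** For $R\ge2$, a convex body $K\subset\mathbb R^n$ is **$R$-rounded** if $B(0,1)\subseteq K\subseteq B(0,R)$.

For such a body, let $V=vol(K)$ and put
$$l=\lceil n\log_2R\rceil,\quad r_i=2^{i/n},\quad K_i=K\cap B(0,r_i),\quad k_i=vol(K_i),\quad \alpha_i=k_{i+1}/k_i .$$
Then $K_0=B(0,1)$ and $K_l=K$. Since $K_i\subseteq K_{i+1}\subseteq2^{1/n}K_i$, we have $1\le\alpha_i\le2$ [9, Proposition 1]. From $\frac1{2n}\le1-2^{-1/n}\le\frac1n$ we get
$$r_{i+1}-r_i\le\frac{r_{i+1}}n,\qquad r_l\le2R,\qquad\sum_{i=1}^{l}r_i\le4nR,\qquad\sum_{i=1}^l\frac1{r_i}\le2n. \tag{1}$$

Let $\pi_i$ be the uniform distribution on $K_i$. The centered statistic of the $i$-th phase is the function $f_i=\alpha_i\mathbf 1_{K_i}-1$ on $K_{i+1}$. It satisfies $|f_i|\le1$ and, in $L^2(\pi_{i+1})$,
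$$\langle f_i,g\rangle=\pi_i(g)-\pi_{i+1}(g). \tag{2}$$

### 2.2. Hit-and-run

A *step* in direction $\theta$ replaces the current point by a uniform point on the chord through it parallel to $\theta$. Its Markov operator $\Pi_\theta$ is an orthogonal projection in $L^2$ of the uniform distribution.

**Definition 2.** The hypersphere directions walk (**HDHR**) draws $\theta$ uniformly from the unit sphere at each step. The coordinate directions walk (**CDHR**) draws $\theta$ uniformly from an orthonormal basis $e_1,\dots,e_n$. In **rotated CDHR**, this basis is chosen uniformly at random once, before the first phase.

We set $\kappa=1$ for HDHR and rotated CDHR, and $\kappa=n$ for CDHR in a fixed basis. Given the basis, the operator of each walk is an average of the projections $\Pi_\theta$. It is therefore self-adjoint, with spectrum in $[0,1]$.

**Definition 3.** Let $Q$ be a self-adjoint Markov operator with spectrum in $[0,1]$. The **correlation sum** $\tau(f,Q)$ is the least $\tau$ such that
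$$\langle f,g\rangle^2\le\tau\,\langle g,(I-Q)g\rangle\quad\text{for all }g\in L^2 .$$
It is infinite if there is no such number.

If $\nu_f$ is the spectral measure of $f$, the spectral theorem gives
$$\tau(f,Q)=\int\frac{d\nu_f(\xi)}{1-\xi}=\sum_{j\ge0}\langle f,Q^jf\rangle. \tag{3}$$
This is the usual quantity that governs the variance of time averages [15].

### 2.3. Transport

**Definition 4.** The **Wasserstein distance** $W(\mu,\mu')$ is the infimum of $(\mathbb E|X-X'|^2)^{1/2}$ over all couplings with $X\sim\mu$ and $X'\sim\mu'$.

It is a metric. We use the following result of Brenier [2] and McCann [22].

**Proposition 1.** *Let $\mu,\mu'$ be uniform on convex bodies of volumes $v,v'$. Some coupling $(X,X')$ attains $W(\mu,\mu')$ and is such that, for each $t\in[0,1]$, the point $(1-t)X+tX'$ has density at most $v^{-(1-t)}(v')^{-t}$.*

## 3. Related Works

### 3.1. Volume Estimation

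We use $O^*$ to hide logarithmic factors and the dependence on the error. The best published bound we know for the method of concentric balls is $O^*(n^5)$, by Kannan, Lovász and Simonovits [14], who round to $R=O^*(\sqrt n)$. The usual analysis pays one mixing time for each of $O^*(n^2)$ points, which gives $O^*(n^4R^2)$ steps. Kook and Vempala [16] recently replaced $R^2$ in the mixing time of HDHR by the Poincaré constant. That constant is still of order $R^2$ for a long cylinder. Our bound removes a factor $n^2$ from $O^*(n^4R^2)$.

Faster algorithms were obtained by giving up the balls. Lovász and Vempala [20] use exponential densities. Cousins and Vempala [4] use Gaussian densities, and need $O(n^3\epsilon^{-2}\log^2n\log^2(1/\epsilon)\log^2(n/\epsilon))$ membership queries for well-rounded bodies. For $R=O(\sqrt n)$, we show that balls and plain counting reach the same exponent. We count chords rather than membership queries, and claim no improvement of the general oracle complexity.

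For polytopes with $m$ inequalities, Jia, Laddha, Lee and Vempala [13] obtain $O^*(mn^{3.7})$ arithmetic operations using fast matrix multiplication. Their implementation spends about $mn^{3.2}$ operations on $n^3$ steps. Section 6 gives $O^*(mn^3)$ for $O(\sqrt n)$-rounded polytopes and for all centrally symmetric polytopes.

Walk lengths linear in $n$ were adopted on empirical grounds in [9], by Emiris and Fisikopoulos [8], and, for exponential densities, by Lovász and Deák [19].

### 3.2. Annealing and Transport

Linking is due to Neal [23], who proved an unbiasedness property that does not require the chains to mix. Theorem 3 adds an error bound for nested sets.

The idea of charging an annealing algorithm for the motion of its target, instead of for mixing, comes from Guo, Tao and Chen. They treat Langevin sampling [10] and normalizing constants [11]. He et al. [12] develop a finite-state counterpart for sampling. These bounds are stated in terms of the *action* of the curve of targets. Theorem 1 bounds the action of the curve defined by concentric balls. Its proof combines the Brunn–Minkowski mechanism with the uniform convexity of the ball, a combination used for concentration in [1]. Eldan and Klartag [7] also bound transport distances by deficits in the Brunn–Minkowski inequality.

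Section 4.3 follows Kook and Vempala [16]. From them we take the vector-field certificate and the contraction by $1-\frac1{2n}$. The passage from a weighted gradient inequality to a vector field goes back to Zsuppán [24]. We adapt these arguments to the single function $f_i$, so that a transport distance replaces the Poincaré constant.

## 4. Volume Estimation with Short Walks

### 4.1. Linking the Phases

Algorithm 1 takes integers $s_0,\dots,s_{l-1}\ge2$ and $w\ge1$. The call $\mathrm{Walk}(x,i,w)$ performs $w$ steps in $K_{i+1}$ from $x$. The inherited point is placed at a random position in the new trajectory, and the walk is run from it in both directions.

**Algorithm 1** Volume Estimation with Linked Phases

```
 1: function LinkedVol(s_0, ..., s_{l-1}, w)
 2:     x ← a uniform point of B(0,1)
 3:     for i ← 0 to l − 1 do
 4:         choose J, J' independently and uniformly from {1, ..., s_i}
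 5:         X_J ← x
 6:         for j ← J + 1 to s_i do   X_j ← Walk(X_{j−1}, i, w)
 7:         for j ← J − 1 downto 1 do X_j ← Walk(X_{j+1}, i, w)
 8:         c_i ← #{ j : X_j ∈ K_i }
 9:         x ← X_{J'}
10:     end for
11:     return k_0 · Π_{i=0}^{l−1} (s_i / c_i)
12: end function
```

Since $X_J\in K_i$, we always have $c_i\ge1$. The total number of steps is $N=w\sum_i(s_i-1)$. Let $\hat V_j=k_0\prod_{i<j}s_i/c_i$, so that the output is $\hat V=\hat V_l$. We measure its error by
$$\mathrm{err}=\mathbb E\Big(\sqrt{\hat V/V}-1\Big)^2 .$$
For $0<\epsilon\le1$ we have $1-(1+\epsilon)^{-1/2}\ge\epsilon/4$. Markov's inequality then gives
$$\Pr\big(\hat V\notin[(1+\epsilon)^{-1}V,(1+\epsilon)V]\big)\le16\,\mathrm{err}/\epsilon^2. \tag{4}$$

### 4.2. Transport between Concentric Sections

In this subsection $K$ is any convex body containing the origin, and $\mu_r$ is the uniform distribution on $K\cap B(0,r)$. For $t>0$ define
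$$v(t)=vol\big(K\cap B(0,\sqrt t)\big),\qquad G(t)=\int_K(t-|x|^2)_+\,dx=\int_0^tv(u)\,du,\qquad D(t)=\frac{G(t)}{v(t)} .$$
Thus $D(r^2)$ is the mean of $r^2-|x|^2$ under $\mu_r$. It measures how deep the mass lies below the sphere.

**Lemma 1.** *The function $D$ is continuous and nondecreasing, and $\frac{2t}{n+2}\le D(t)\le t$.*

*Proof.* The function $v$ is positive and continuous. It is log-concave by the Brunn–Minkowski inequality, because $\{(x,t):x\in K,\ |x|^2\le t\}$ is convex. Put $v=0$ on $(-\infty,0]$. Then $D(t)=\int_0^\infty v(t-u)/v(t)\,du$, and log-concavity makes the integrand nondecreasing in $t$. Finally, $0\in K$ gives $(u/t)^{n/2}\le v(u)/v(t)\le1$ for $0<u\le t$. Integrating over $u$ gives the two bounds. □

The next theorem says that the distribution can move quickly only while its depth grows quickly.

**Theorem 1.** *Let $K\subset\mathbb R^n$ be a convex body containing the origin. For $0<a<b$,*
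$$W(\mu_{\sqrt a},\mu_{\sqrt b})^2\le(b-a)\ln\frac{D(b)}{D(a)} . \tag{5}$$
*For any radii $0<\rho_0<\dots<\rho_p\le R$,*
$$\sum_{j=0}^{p-1}\frac{W(\mu_{\rho_j},\mu_{\rho_{j+1}})^2}{\rho_{j+1}-\rho_j}\le2R\big(\ln(2n+4)+2\big). \tag{6}$$
*In particular, $\sum_jW(\mu_{\rho_j},\mu_{\rho_{j+1}})\le CR\sqrt{\ln n}$.*

*Proof.* Write $W=W(\mu_{\sqrt a},\mu_{\sqrt b})$. Take the coupling of Proposition 1, and put $Z=(X+X')/2$ and $t=(a+b)/2$. By the parallelogram law,
$$t-|Z|^2=\tfrac12(a-|X|^2)+\tfrac12(b-|X'|^2)+\tfrac14|X-X'|^2 .$$
The point $Z$ lies in $K$ and has density at most $(v(a)v(b))^{-1/2}$. Taking expectations,
$$\frac{D(a)+D(b)}2+\frac{W^2}4\le\frac{G(t)}{\sqrt{v(a)v(b)}}=\sqrt{D(a)D(b)}\;e^{\Delta},$$
where $\Delta=\ln G(t)-\frac12\ln G(a)-\frac12\ln G(b)$. Since $(\ln G)'=1/D$ is nonincreasing,
$$0\le\Delta\le\frac{b-a}4\Big(\frac1{D(a)}-\frac1{D(b)}\Big).$$
Let $q=D(b)/D(a)\ge1$. The inequality of arithmetic and geometric means, together with $e^\Delta-1\le\Delta e^\Delta$, gives
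$$W^2\le4\sqrt{D(a)D(b)}\,(e^\Delta-1)\le(b-a)e^\Delta\big(q^{1/2}-q^{-1/2}\big)\le(b-a)\,e^\Delta\sqrt q\,\ln q .$$

Now split $[a,b]$ into equal parts and apply this bound to each part. As the mesh tends to zero, the factors $e^\Delta\sqrt q$ tend to $1$ uniformly, by Lemma 1. The terms $\ln q$ telescope. The triangle inequality and the Cauchy–Schwarz inequality then give (5).

By the same two inequalities, inserting a radius cannot decrease the left side of (6). So we may assume $\rho_{j+1}\le2\rho_j$. Put $L_j=\ln\big(D(\rho_{j+1}^2)/D(\rho_j^2)\big)\ge0$. By (5), the left side of (6) is at most
$$2\sum_j\rho_{j+1}L_j=2\int_0^{\rho_p}\sum_{j:\,\rho_{j+1}>\rho}L_j\;d\rho .$$
The first index $j$ of the inner sum has $\rho_j>\rho/2$. By Lemma 1, the inner sum telescopes to at most $\ln\big((2n+4)R^2/\rho^2\big)$. The integral of this function over $(0,R)$ is $R(\ln(2n+4)+2)$, which proves (6). The last assertion follows by Cauchy–Schwarz. □

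### 4.3. Analysis of the Correlation within a Phase

We return to an $R$-rounded body and fix a phase $i$. Let $\Omega$ be the interior of $K_{i+1}$. Write $\pi=\pi_{i+1}$, $r=r_{i+1}$, $f=f_i$ and $W_i=W(\pi_i,\pi_{i+1})$. Norms and inner products are those of $L^2(\pi)$, with the Frobenius norm for matrices. Let $d(x)$ be the distance from $x$ to $\partial\Omega$. Since $B(0,1)\subseteq K_{i+1}$,
$$d(x)\ge1-t\qquad\text{for }x\in t\Omega,\ 0<t\le1. \tag{7}$$

**Lemma 2.** *For $g\in C^1(\Omega)\cap L^2(\pi)$, we have $|\langle f,g\rangle|\le(2r+4nW_i)\,\|d\,\nabla g\|$.*

*Proof.* Put $\lambda=1-\frac1{2n}$, so that $\lambda^n\ge\frac12$, and let $g_\lambda(x)=g(\lambda x)$. Couple $X\sim\pi_i$ and $X'\sim\pi$ as in Proposition 1. Each point $X_t=(1-t)X+tX'$ lies in $K_{i+1}$ and has density at most $2/k_{i+1}$. By (2),
$$|\langle f,g_\lambda\rangle|\le\int_0^1\mathbb E\big[|\nabla g_\lambda(X_t)|\,|X-X'|\big]dt\le\sqrt2\,W_i\|\nabla g_\lambda\| .$$
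By (7), $\|\nabla g_\lambda\|^2\le2\int_{\lambda\Omega}|\nabla g|^2d\pi\le8n^2\|d\,\nabla g\|^2$. Hence $|\langle f,g_\lambda\rangle|\le4nW_i\|d\,\nabla g\|$.

For the remainder, $|f|\le1$ gives
$$|\langle f,g-g_\lambda\rangle|\le r\int_\lambda^1\!\!\int_\Omega|\nabla g(tx)|\,d\pi(x)\,dt\le2r\int_\lambda^1\!\!\int_{t\Omega}|\nabla g|\,d\pi\,dt\le2r\|d\,\nabla g\| .$$
The last inequality holds because, by (7), the set of $t\le1$ with $x\in t\Omega$ has length at most $d(x)$. □

Let $H=H_0^1(\Omega;\mathbb R^n)$ be the completion of the smooth compactly supported vector fields in the norm $\|\nabla u\|$. Integration by parts gives $\|\operatorname{div}u\|\le\|\nabla u\|$ for $u\in H$. It also gives $\|\nabla^2\phi\|=\|\Delta\phi\|$ for $\phi\in C_c^\infty(\Omega)$, where $\Delta$ is now the Laplacian.

**Lemma 3.** *There is $u\in H$ with $\operatorname{div}u=f$ and $\|\nabla u\|\le16(r+nW_i)$.*

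*Proof.* For $g\in L^2(\pi)$ put
$$\|g\|_*=\sup\{\langle g,\operatorname{div}u\rangle:u\in H,\ \|\nabla u\|\le1\}\le\|g\| .$$
Write $g=g_0+h$, where $g_0$ is the projection of $g$ on the closure of $\{\Delta\phi:\phi\in C_c^\infty(\Omega)\}$. By Weyl's lemma, $h$ is harmonic. For $\phi\in C_c^\infty(\Omega)$,
$$\langle g_0,\Delta\phi\rangle=\langle g,\operatorname{div}\nabla\phi\rangle\le\|g\|_*\|\Delta\phi\| .$$
So $\|g_0\|\le\|g\|_*$, and therefore $\|h\|_*\le2\|g\|_*$.

For $\eta>0$ let $\psi=(d-\eta)_+^2$. This function is Lipschitz with compact support, and $|\nabla\psi|^2\le4\psi$. For any harmonic function $p$,
$$\int|\nabla(\psi p)|^2d\pi=\int p^2|\nabla\psi|^2d\pi+\int\nabla p\cdot\nabla(\psi^2p)\,d\pi\le4\int\psi p^2d\pi ,$$
since the integral of $\nabla p\cdot\nabla(\psi^2p)$ vanishes. Apply this to the partial derivatives of $h$. With $E=\int\psi|\nabla h|^2d\pi$, we get $\|\nabla(\psi\nabla h)\|^2\le4E$, and so
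$$E=-\langle h,\operatorname{div}(\psi\nabla h)\rangle\le2\sqrt E\,\|h\|_* .$$
Letting $\eta\to0$ yields $\|d\,\nabla h\|\le4\|g\|_*$. Lemma 2, applied to $h$, now gives
$$|\langle f,g\rangle|\le\|g_0\|+(2r+4nW_i)\|d\,\nabla h\|\le16(r+nW_i)\|g\|_* .$$

Finally, $\|g\|_*$ is the norm of $\operatorname{div}^*g$ in $H$, where $\operatorname{div}^*$ is the adjoint of $\operatorname{div}:H\to L^2(\pi)$. Thus $\operatorname{div}^*g\mapsto\langle f,g\rangle$ is a well-defined functional of norm at most $16(r+nW_i)$ on a subspace of $H$. Extend it to $H$ with the same norm, and let $u$ be its Riesz representative. Then $\langle\operatorname{div}u,g\rangle=\langle f,g\rangle$ for all $g$. □

Let $M_i$ be the one-step operator of the walk on $K_{i+1}$, and put $\tau_i=\tau(f_i,M_i)$. For rotated CDHR, $\tau_i$ denotes the expectation of this quantity over the basis.

**Theorem 2.** *For every $R$-rounded convex body and each walk of Definition 2,*
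$$\sum_{i=0}^{l-1}\frac{\tau_i}{r_{i+1}}\le C\kappa\,nR\ln n .$$

*Proof.* Fix $i$ and take $u$ from Lemma 3. For a unit vector $\theta$, let $h_\theta=\theta^T(\nabla u)\theta$. This is the derivative of $\theta\cdot u$ in direction $\theta$. Hence $\Pi_\theta h_\theta=0$: this is clear for smooth compactly supported fields, and extends to $H$ by continuity.

Let $\theta$ follow the direction law of the walk, given the basis. Then $\mathbb E\,\theta\theta^T=I/n$, so $f=n\,\mathbb E_\theta h_\theta$. Therefore
$$\langle f,g\rangle^2=n^2\big(\mathbb E_\theta\langle h_\theta,(I-\Pi_\theta)g\rangle\big)^2\le n^2\,\mathbb E_\theta\|h_\theta\|^2\cdot\langle g,(I-M_i)g\rangle .$$
That is, $\tau(f,M_i)\le n^2\,\mathbb E_\theta\|h_\theta\|^2$.

For a fixed basis, this is at most $n\|\nabla u\|^2$. For HDHR, $\theta$ is uniform on the sphere. The same is true for rotated CDHR after averaging over the basis, on which $u$ does not depend. For uniform $\theta$ and any matrix $A$,
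$$\mathbb E(\theta^TA\theta)^2\le\frac{(\operatorname{tr}A)^2+2|A|^2}{n(n+2)} .$$
So $\tau_i\le3\|\nabla u\|^2$ in these two cases. In all cases $\tau_i\le C\kappa(r_{i+1}^2+n^2W_i^2)$. By (1),
$$\frac{\tau_i}{r_{i+1}}\le C\kappa\Big(r_{i+1}+n\frac{W_i^2}{r_{i+1}-r_i}\Big).$$
Sum over $i$, and use (1) and (6), the latter with $2R$ in place of $R$. □

### 4.4. Analysis of the Linking

Theorem 2 concerns stationary walks. In Algorithm 1 the phases are neither stationary nor independent. We show that their errors nevertheless add up as if they were.

Fix a phase $i$, and write $s=s_i$, $Q=M_i^w$, $f=f_i$ and $\pi=\pi_{i+1}$. For rotated CDHR we condition on the basis throughout this subsection. For a function $\varphi$ on $K_{i+1}$, define
$$Y=\frac{\alpha_ic_i}s=1+\frac1s\sum_{j=1}^sf(X_j),\qquad\bar\varphi=\frac1s\sum_{j=1}^s\varphi(X_j).$$
Then $\hat V/V$ is the product of the values $1/Y$ over all phases.

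Let $\mathbb E_x$ refer to the phase started with the inherited point $x$. Let $\mathbb E_{\rm st}$ refer to a stationary $Q$-chain $X_1,\dots,X_s$.

**Lemma 4.** *For every nonnegative function $F$ of $(X_1,\dots,X_s)$,*
$$\int\mathbb E_x[F]\,d\pi_i(x)=\mathbb E_{\rm st}[YF].$$

*Proof.* By reversibility, the trajectory given $J=j$ has the law of the stationary chain conditioned on $X_j=x$. Since $d\pi_i=\alpha_i\mathbf 1_{K_i}d\pi$, the left side equals $\frac1s\sum_j\mathbb E_{\rm st}[\alpha_i\mathbf 1_{K_i}(X_j)F]$. □

Define $(T_i\varphi)(x)=\mathbb E_x[Y^{-1/2}\bar\varphi]$ for $x\in K_i$.

**Lemma 5.** *If $0\le\varphi\le2$, then*
$$\pi_i\big((2-T_i\varphi)^2\big)\le\pi_{i+1}\big((2-\varphi)^2\big)+24\,\tau(f,Q)/s .$$

*Proof.* We may assume that $\tau=\tau(f,Q)$ is finite. Let $\sigma(\xi)=s^{-2}\sum_{a,b=1}^s\xi^{|a-b|}$ and $S=\sigma(Q)$. Then
$$\mathbb E_{\rm st}\bar\varphi^2=\langle\varphi,S\varphi\rangle,\qquad\mathbb E_{\rm st}[(Y-1)\bar\varphi]=\langle f,S\varphi\rangle,\qquad\mathbb E_{\rm st}(Y-1)^2=\langle f,Sf\rangle .$$
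By Jensen's inequality and Lemma 4, the left side of the claim is at most $\mathbb E_{\rm st}(2\sqrt Y-\bar\varphi)^2$. Expand the square, using $\mathbb E_{\rm st}Y=1$ and
$$2\sqrt Y=2+(Y-1)-(\sqrt Y-1)^2 .$$
Since $\bar\varphi\le2$ and $(\sqrt Y-1)^2\le(Y-1)^2$, we obtain
$$\mathbb E_{\rm st}(2\sqrt Y-\bar\varphi)^2\le\pi\big((2-\varphi)^2\big)-\langle\varphi,(I-S)\varphi\rangle-2\langle f,S\varphi\rangle+4\langle f,Sf\rangle. \tag{8}$$

Let $\xi\in[0,1]$ and $y=s(1-\xi)$. Summing a geometric series gives $\sigma(\xi)\le\min(1,2/y)$. By (3), it follows that $4\langle f,Sf\rangle\le8\tau/s$.

Next, $1-\xi^j\ge\frac js(1-\xi^s)$ for $0\le j\le s$, and the mean of $|a-b|$ is $\frac{s^2-1}{3s}\ge\frac s4$. Hence
$$1-\sigma(\xi)\ge\tfrac14(1-e^{-y})\ge\tfrac18\min(1,y).$$
Combining the two estimates of $\sigma$,
$$(1-\xi)\,\sigma(\xi)^2\le\frac2s\min(1,y)\le\frac{16}s\big(1-\sigma(\xi)\big).$$
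Definition 3, with $g=S\varphi$, now gives
$$2|\langle f,S\varphi\rangle|\le2\sqrt{\tfrac{16\tau}s\langle\varphi,(I-S)\varphi\rangle}\le\frac{16\tau}s+\langle\varphi,(I-S)\varphi\rangle .$$
Substituting both bounds in (8) proves the lemma. □

**Theorem 3.** *Algorithm 1 satisfies $\mathbb E\hat V_j\le k_j$ for all $j$, and*
$$\mathrm{err}\le24\sum_{i=0}^{l-1}\frac{\tau(f_i,M_i^w)}{s_i}.$$

*Proof.* For $\varphi\ge0$, Lemma 4 gives
$$\int\mathbb E_x[Y^{-1}\varphi(X_{J'})]\,d\pi_i(x)=\mathbb E_{\rm st}[\mathbf 1_{Y>0}\,\bar\varphi]\le\pi_{i+1}(\varphi).$$
Iterating this over the phases $i<j$ yields $\mathbb E[\hat V_j/k_j]\le1$.

By the Markov property, $\mathbb E\sqrt{\hat V/V}=\pi_0(T_0\cdots T_{l-1}1)$. Put $\varphi_l=1$ and $\varphi_i=\min(2,T_i\varphi_{i+1})$. The operators $T_i$ preserve order, so $\mathbb E\sqrt{\hat V/V}\ge\pi_0(\varphi_0)$. Truncation at $2$ cannot increase $(2-\varphi)^2$. Lemma 5 and the inequality $3-2t\le(2-t)^2$ therefore give
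$$3-2\pi_0(\varphi_0)\le\pi_0\big((2-\varphi_0)^2\big)\le1+24\sum_i\frac{\tau(f_i,M_i^w)}{s_i}.$$
Since $\mathbb E\hat V\le V$, we have $\mathrm{err}\le2-2\pi_0(\varphi_0)$. The theorem follows. □

### 4.5. Analysis on the Number of Steps

**Theorem 4.** *For every $R$-rounded convex body and each walk of Definition 2, Algorithm 1 satisfies*
$$\mathrm{err}\le24\sum_{i=0}^{l-1}\frac1{s_i}+C\kappa\,nR\ln n\cdot\max_i\frac{r_{i+1}}{s_iw}.$$
*In particular, if all $s_i$ equal $s$, then*
$$\mathrm{err}\le\frac{24\,l}s+\frac{C\kappa\,nR^2\ln n}{sw}. \tag{9}$$

*Proof.* For $0\le\xi<1$ we have $1-\xi^w\ge w(1-\xi)\xi^w$, and so
$$\frac1{1-\xi^w}\le1+\frac1{w(1-\xi)} .$$
By (3) and $|f_i|\le1$, this gives $\tau(f_i,M_i^w)\le1+\tau(f_i,M_i)/w$. Insert this in Theorem 3, average over the basis if it is random, and apply Theorem 2. □

The first term of (9) has the order of the usual bound for independent points. The second term is the whole price of using a walk.

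**Corollary 1.** *Let $K$ be $R$-rounded and $0<\epsilon\le1$. Take $w=1$ and $s_i=\lceil C_1\kappa\,nRr_{i+1}\ln n/\epsilon^2\rceil$, for a sufficiently large absolute constant $C_1$. Then Algorithm 1 takes $O(\kappa\,n^2R^2\ln n/\epsilon^2)$ steps. Its output is within a factor $1+\epsilon$ of $V$ with probability at least $3/4$.*

*Proof.* By (1) and Theorem 4, $\mathrm{err}\le C\epsilon^2/C_1$. Now apply (4). The number of steps follows from $\sum_ir_{i+1}\le4nR$. □

As usual, the median of $O(\ln(2/\delta))$ independent runs fails with probability at most $\delta$.

**Corollary 2.** *Let $K$ be $R$-rounded with $R\ge\sqrt n$, and let $0<\epsilon\le1$ and $z>0$. Suppose that all $s_i$ equal some $s\ge\max\{2,(zl/\epsilon)^2\}$, and that $w\ge\kappa R^2/(4n)$. Then Algorithm 1 misses $V$ by more than a factor $1+\epsilon$ with probability at most $C/(z^2\ln n)$.*

*Proof.* We have $l\ge\frac n2\log_2n$. By (9),
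$$\mathrm{err}\le\frac{\epsilon^2}{z^2}\Big(\frac{24}l+\frac{Cn^2\ln n}{l^2}\Big)\le\frac{C\epsilon^2}{z^2\ln n}.$$
Now apply (4). □

The number of points prescribed in [9, Theorem 5] meets this hypothesis, with $z$ a quantile of the normal distribution. For $\kappa=1$, the condition on the walk length reads $w\ge n$ when $R=2n$, and $w\ge1$ when $R=2\sqrt n$.

## 5. Lower Bounds

### 5.1. The Number of Steps

We show that no choice of the parameters improves Corollary 1 by more than logarithmic factors when $\kappa=1$ and $\epsilon$ is fixed. The proof uses the exponential weights of Davies [5].

**Theorem 5.** *Let $n$ be sufficiently large and $100\le R\le n^2$. There is an $R$-rounded polytope in $\mathbb R^n$ with the following property. If Algorithm 1 is run with HDHR or rotated CDHR, and its parameters give $N\le c\,n^2R^2/\ln^3n$ steps, then $\Pr(\hat V\ge V/2)\le1/5$.*

*Proof.* Let $B'$ be the unit ball of $\mathbb R^{n-1}$, and take a polytope $P'$ with $B'\subseteq P'\subseteq(1+\frac1n)B'$. Put
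$$K=[2-R,R-2]\times P',\qquad Z=[2-R,R-2]\times(1+\tfrac1n)B' .$$
Then $K$ is $R$-rounded. The volumes $\omega_j$ of the unit balls satisfy $\omega_j\ge2\omega_{j-1}/j$, as one sees from an inscribed double cone. Hence $\Lambda=vol(Z)/k_0\le3n^3$.

Condition on all indices $J,J'$ and all directions. Each visited point is then obtained from the initial point by a fixed sequence of at most $N$ steps. Extend a step in $K_{i+1}$ by the identity on $Z\setminus K_{i+1}$. Every step then preserves Lebesgue measure on $Z$. So each visited point has conditional density at most $1/k_0$.

*Long steps are rare.* Put $t^2=30\ln n/n$ and $h=3t^2$. Call a line *long* if $x_1$ varies by more than $h$ on its intersection with $Z$. Consider the line through a uniform point of $Z$ in a uniform direction $\theta$. We have $\Pr(|\theta_1|>t)\le2e^{-nt^2/2}$. The projection of the line meets $(1+\frac1n)B'$ in a chord longer than $2t(1+\frac1n)$ with probability at most
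$$\frac{2\omega_{n-2}}{\omega_{n-1}}(1-t^2)^{(n-2)/2}\le n\,e^{-(n-2)t^2/2}.$$
If neither event occurs, then $x_1$ varies by at most $2t^2(1+\frac1n)/\sqrt{1-t^2}\le h$. So the line is long with probability at most $n^{-12}$. Each direction of the algorithm is marginally uniform. Hence some step uses a long line with probability at most $N\Lambda n^{-12}=o(1)$.

*Short steps do not go far.* Let $\tilde\Pi$ be the operator of a step on $L^2(Z)$, set to zero on long lines, and let $\lambda>0$. On a chord along which $x_1$ varies by $h'\le h$, the operator $e^{-\lambda x_1}\tilde\Pi e^{\lambda x_1}$ has rank one. Its norm there is
$$\frac{\sinh(\lambda h')}{\lambda h'}\le e^{\lambda^2h^2/6}.$$
Off the current body its norm is at most $1$.

Let $\rho=R/50$. The probability that a given visited point is reached without long lines and has $x_1\ge\rho$ is
$$\frac1{k_0}\int_{K_0}\tilde\Pi_1\cdots\tilde\Pi_p\mathbf 1_{x_1\ge\rho}\,dx$$
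for some $p\le N$. Insert the weights $e^{\pm\lambda x_1}$ between the operators and apply Cauchy–Schwarz. This bounds the probability by
$$\sqrt\Lambda\,\exp\big(-\lambda(\rho-1)+N\lambda^2h^2/6\big).$$
For $\lambda=3(\rho-1)/(Nh^2)$, the exponential equals $\exp\big(-3(\rho-1)^2/(2Nh^2)\big)$. We have $\rho-1\ge R/100$ and $Nh^2\le8100\,cR^2/\ln n$. So the exponential is at most $n^{-12}$ if $c$ is small. The same bound holds for $-x_1$.

By a union bound, with probability $1-o(1)$ every visited point has $|x_1|<R/50$, and hence $|x|\le R/25$. Let $j$ be the least index with $r_j\ge R/25$. On this event $c_i=s_i$ for all $i\ge j$, so $\hat V=\hat V_j$. By Theorem 3,
$$\mathbb E\hat V_j\le k_j\le\frac{r_j}{R-2}V\le\frac V{20}.$$
Markov's inequality gives $\Pr(\hat V\ge V/2)\le\frac1{10}+o(1)$. □

For $R=2n$ and $s=O(l^2)$ we have $N=O(wn^3\ln^3n)$. So $w=\Omega(n/\ln^6n)$ is necessary if all that is known about the body is that it is $2n$-rounded.

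### 5.2. The Length of the Curve

The logarithm in Theorem 1 cannot be removed. In the next example the mass moves along about $\ln n$ orthogonal directions, one after another.

**Theorem 6.** *For all large $n$ there are $R>0$, a polytope $K\subseteq B(0,R)$ in $\mathbb R^n$ containing the origin, and radii $0<\rho_1<\dots<\rho_q\le R$ such that*
$$\sum_{j=1}^{q-1}W(\mu_{\rho_j},\mu_{\rho_{j+1}})\ge cR\sqrt{\ln n}.$$

*Proof.* Put $n_a=400q\cdot4^{q-a}$ for $1\le a\le q$, where $q$ is the largest integer for which $n_0=n-q-\sum_{a\ge1}n_a\ge0$. Then $q\ge c\ln n$. Let $K$ consist of the points $(x,y_0,\dots,y_q)$, with $y_a\in\mathbb R^{n_a}$, such that
$$x\in[0,1]^q,\qquad\|y_0\|_\infty\le\eta,\qquad\|y_a\|_\infty\le\eta x_a\quad(1\le a\le q).$$
For small $\eta>0$ we may take $R=2\sqrt q$. As $\eta\to0$, the $x$-marginal of $\mu_r$ converges in total variation to a distribution $\nu_r$ on $[0,1]^q\cap B(0,r)$. Its density is proportional to $e^{-U}$, where $U(x)=-\sum_{a\ge1}n_a\ln x_a$.

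For $1\le j\le q$, let $z^j$ have coordinates $z^j_a=\min(1,2^{j-a})$, and put $\rho_j=|z^j|$. The point $z^j$ minimizes $U+n_j|x|^2/2$ on the cube. It therefore minimizes $U$ on the support of $\nu_{\rho_j}$. Since $\nabla^2U\succeq400q\,I$, it follows that
$$(x-z^j)\cdot\nabla U(x)\ge400q\,|x-z^j|^2$$
in the interior of that support. The field $(x-z^j)e^{-U}$ has nonnegative outward flux, because the support is convex. The divergence theorem gives $\int(x-z^j)\cdot\nabla U\,d\nu_{\rho_j}\le q$. Hence the mean of $\nu_{\rho_j}$ is within $1/20$ of $z^j$.

The points $z^j$ and $z^{j+1}$ differ by $1/2$ in coordinate $j+1$. The distance $W$ is at least the distance between the means. So for small $\eta$ each term of the sum is at least $1/3$. The sum is then at least $(q-1)/3\ge cR\sqrt{\ln n}$. □

By Cauchy–Schwarz, the same example shows that (6) is sharp up to a constant.

## 6. Application to Polytopes and #SMT(LRA)

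### 6.1. Arithmetic Complexity

We count operations on real numbers, including square roots and draws of uniform or normal random numbers.

**Corollary 3.** *Let $P\subset\mathbb R^n$ be a full-dimensional polytope given by $m$ inequalities, and let $0<\epsilon\le1$. Its volume can be estimated within a factor $1+\epsilon$, with probability at least $3/4$, in*

1. *$O(mn^2R^2\ln n/\epsilon^2)$ operations, if $P$ is $R$-rounded;*
2. *$O(mn^2\ln m+mn^3\ln n/\epsilon^2)$ operations, rounding included, if $P=-P$.*

*Proof.* Apply a uniformly random orthogonal map to $P=\{x:Ax\le b\}$, at a cost of $O(mn^2)$. Then run CDHR with the parameters of Corollary 1 for $\kappa=1$. If $Ax$ and $|x|^2$ are maintained, each step and each test of membership in $K_i$ costs $O(m)$. Only the states at positions $J$ and $J'$ have to be saved. This proves the first bound.

If $P=-P$, the algorithm of Cohen, Cousins, Lee and Yang [3] finds, in $O(mn^2\ln m)$ operations, an ellipsoid $E$ centered at the origin with $E\subseteq P\subseteq\sqrt{2n}\,E$. Map $E$ to the unit ball and use the first bound. □

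### 6.2. Summing over Bunches

The approach of [21, 9] splits the bounded solution space of an SMT(LRA) formula into polytopes with disjoint interiors, one for each bunch of assignments. Their estimated volumes are then added. Our error measure passes to the sum without loss.

**Proposition 2.** *If estimates $\hat V^{(j)}$ of positive volumes $V^{(j)}$ all have $\mathrm{err}\le\eta$, then so does $\sum_j\hat V^{(j)}$ as an estimate of $\sum_jV^{(j)}$.*

*Proof.* By the triangle inequality for the Euclidean norm,
$$\Big(\sqrt{\textstyle\sum_j\hat V^{(j)}}-\sqrt{\textstyle\sum_jV^{(j)}}\Big)^2\le\sum_j\Big(\sqrt{\hat V^{(j)}}-\sqrt{V^{(j)}}\Big)^2 .$$
The expectation of the right side is at most $\eta\sum_jV^{(j)}$. □

So, once each full-dimensional polytope is rounded, the accuracy guarantees of Corollaries 1 and 2 hold for the whole formula. The parameters need not grow with the number of bunches.

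## 7. Concluding Remarks

With linked phases, the method of concentric balls needs no mixing between counted points. For HDHR and rotated CDHR, fixed accuracy and $100\le R\le n^2$, its worst-case cost is $n^2R^2$ steps up to logarithmic factors. In particular, the walk length $w=n$ found by experiment in [9] has the right order for $2n$-rounded bodies.

Three points remain open. Our upper and lower bounds differ by a factor $\ln^4n$. We have not shown that the additional factor $n$ for fixed axes is necessary. We have also not analyzed the full reutilization technique of [9] with correlated points. The constants in our bounds are not optimized, and we report no experiments.
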